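# Exact Multistage Power Flexibility Aggregation: Easy for Two Storage Units, Hard for Three, and Exponential on a Fixed Feeder

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution system can offer its flexibility to the transmission system as one power interval per period. When setpoints arrive sequentially, the best such offer is the optimum of the multistage robust model of Xie and Chen (2025). Their exact methods either assume a single energy storage system (ESS) or enumerate $2^T$ scenarios, where $T$ is the number of periods. This paper determines for how many ESSs the enumeration can be avoided. First, we give an exact linear program of polynomial size for two ESSs, which may be lossy, on any fixed network with linear constraints. Then, we prove that the model is #P-hard for three identical lossless ESSs on a nine-bus radial feeder with only line limits. Furthermore, we show that lossless ESSs can simulate any multistage linear game. As a result, the model is EXPTIME-complete on one fixed 47-bus feeder, where every exact algorithm needs time $2^{\Omega(T)}$ in the worst case. This bound relies on no complexity conjecture. On the same feeders, the two-stage model is a small linear program, so the difficulty comes entirely from nonanticipativity. Finally, we give an approximation scheme for every fixed number of ESSs and show that its guarantee cannot be extended to a growing number unless P = NP.

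**Keywords:** OR in energy, multistage robust optimization, energy storage, power flexibility aggregation, computational complexity

## 1. Introduction

Distribution networks host growing numbers of flexible loads, distributed generators (DGs), and energy storage systems (ESSs). The transmission system operator (TSO) does not dispatch these devices individually. It receives a summary of their capability from the distribution system operator (DSO) and returns setpoints for the power at the substation. The simplest summary is a *band*: an interval $[p_t^\vee,p_t^\wedge]$ for each period $t=1,\dots,T$.

Early band models let the DSO see all setpoints before dispatching any device (Chen et al., 2020; Chen and Li, 2021). Xie and Chen (2025) pointed out that real-time operation requires more.

**Definition 1 (Feasible bands).** A band is *two-stage feasible* if every setpoint trajectory in it can be met by some dispatch. It is *multistage feasible* if, in addition, the dispatch in each period $t$ can be chosen using only $p_1,\dots,p_t$.

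Xie and Chen compute the best multistage feasible band by a compact program when there is one ESS. For several ESSs, their exact method, called Enumeration, lists all $2^T$ extreme trajectories. It could not be run for $T=24$, so they also develop inner and outer approximations.

Their experiments give reason to hope for a compact exact model. Their Rectangular approximation, which keeps each state of charge (SoC) in its own interval, matched Enumeration in every test where both were solved. Moreover, lossless ESSs on a radial feeder form a network flow system, and the uncertainty is just one scalar per period. This paper shows that a compact exact model exists for two ESSs, and that exact solution becomes intractable at three even in this favorable setting.

The contributions are the following.

1) *Exact solution for two ESSs:* We propose a model based on directional SoC ranges. It is exact and of polynomial size for two ESSs on any fixed network with linear constraints.

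2) *Hardness for three ESSs:* Three identical lossless ESSs on a fixed radial feeder make the multistage model #P-hard. The two-stage model on such feeders is a linear program (LP) of linear size.

3) *Optimality of enumeration:* Any multistage linear game with $d$ state variables can be simulated by $d+5$ lossless ESSs. We deduce that the worst-case cost of exact aggregation on one fixed feeder with 22 ESSs is $2^{\Theta(T)}$, up to factors polynomial in the input length. Only the load and DG profiles vary between instances.

4) *Approximation:* For a fixed number of ESSs, the directional model achieves accuracy $\varepsilon$ with size polynomial in $T$ and $1/\varepsilon$. Polynomial dependence on the number of ESSs as well would imply P = NP.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the methods and lower bounds, which Theorem 1 collects. Section 5 gives two examples, and Section 6 concludes. All proofs are in Appendix A.

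## 2. Related Literature

### 2.1. Power Flexibility Aggregation

Exact aggregation is well developed when the whole trajectory is known in advance. Mukhi et al. (2025) describe fleets of lossless devices by generalized polymatroids, and Zhai et al. (2026) work with directional support values of the aggregate set. For bands, Chen and Li (2021) solve the two-stage model by constraint generation.

Less is known for sequential setpoints. Evans et al. (2021) aggregate a discharge phase followed by recovery, and Elsaadany and Almassalkhi (2026) give realizability guarantees for heterogeneous batteries. Li et al. (2021) bound the additional procurement cost caused by causality. The closest work is Xie and Chen (2025), whose model we use. We are not aware of an earlier lower bound for it.

### 2.2. Complexity of Multistage Robust Optimization

Poss et al. (2026) classify static, two-stage, and $K$-adaptable robust problems. Goerigk et al. (2022) and Grüne et al. (2026) prove completeness results for multistage problems with discrete decisions. Quantified linear programming, which has continuous decisions, is coNP-hard (Subramani, 2007). These results let the dimension of the system grow.

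On the positive side, affine policies are optimal for a class of problems with one state variable (Bertsimas et al., 2010). Quantified difference constraints can be solved in polynomial time (Gerber et al., 1995). Our lower bounds show that flow constraints behave differently, although they are also totally unimodular, and that a fixed state dimension does not restore tractability.

Several of our tools are classical. The backward recursion on sets goes back to Bertsekas and Rhodes (1971). Polytopes with prescribed normals and variable offsets are common in robust control (e.g., Trodden, 2016). Lemma 4 combines the planar encoding of Turing machines (Moore, 1990; Koiran et al., 1994), the idea of forcing a computation through an LP (Dobkin et al., 1979), and the midpoint recursion of Savitch (1970). The main new steps are Lemma 3 and Proposition 4, which obtain sums of functions and arbitrary linear constraints from lossless energy transfers.

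## 3. Time-Decoupled Power Flexibility Aggregation Model

### 3.1. Component Models

There are $n$ ESSs, and each period has unit length. Let $e_t\in\mathbb R^n$ be the SoC vector after period $t$, with $e_0$ given. Let $x_t$ be the vector of energy added to the ESSs, net of conversion losses. Under the convex ESS constraints of Xie and Chen (2025), the system obeys

$$e_t=Ke_{t-1}+x_t,\qquad e_t\in B,\qquad (p_t,x_t)\in C_t. \tag{1}$$

Here $K$ is diagonal with entries in $(0,1]$, and $B$ is the box of SoC limits. The compact convex set $C_t$ is the projection of the load, DG, ESS power, and network constraints of period $t$. We include in $C_t$ the implied condition $x_t\in B-KB$. All data are rational and written in binary.

The lower bounds use only the following special case.

**Definition 2.** An *ideal feeder* is a radial network under the DC power flow model whose only network constraints are line limits. Its ESSs have unit efficiencies and $K=I$. In each period, the load and DG at a bus allow any net load in a given interval.

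For such ESSs, the constraint against simultaneous charging and discharging is redundant (Xie and Chen, 2025, Lemma 3). The lower bounds therefore hold with or without it.

### 3.2. Aggregation Model

The *Two-Stage* and *Multistage* models maximize

$$\phi=\sum_{t=1}^T\omega_t(p_t^\wedge-p_t^\vee),\qquad \omega_t\ge0,$$

over the corresponding bands in Definition 1. When every $\omega_t=1$, we call $\phi$ the *total flexibility*. All lower bounds use this objective.

For a given band, define the exact SoC ranges by $\mathcal E_T=B$ and

$$\mathcal E_{t-1}=\{e\in B:\ \forall p\in\{p_t^\vee,p_t^\wedge\}\ \exists x \text{ with } (p,x)\in C_t,\ Ke+x\in\mathcal E_t\}. \tag{2}$$

These sets are compact and convex. The band is multistage feasible if and only if $e_0\in\mathcal E_0$ (Xie and Chen, 2025, Lemmas 4–5 and Propositions 2 and 4). Unrolling (2) gives the Enumeration model. With linear constraints, it can be solved in time $2^{O(T)}L^{O(1)}$, where $L$ is the input length.

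The two-stage model needs no enumeration on ideal feeders.

**Proposition 1.** On an ideal feeder, a band is two-stage feasible if and only if each of the two trajectories $p^\vee$ and $p^\wedge$ can be met. Hence the Two-Stage model is an LP whose size is linear in $T$ and in the number of buses.

In the terminology of Xie and Chen, Two-Stage equals Outer on every ideal feeder.

## 4. Solution Methods and Their Limits

### 4.1. Solution Based on Directional SoC Ranges

Choose nonempty finite sets of directions $\mathcal M_0,\dots,\mathcal M_{T-1}\subset\mathbb R^n$. For variables $r_{t\mu}$, write

$$R_t=\{e\in B:\ \mu\cdot Ke\le r_{t\mu}\ \ \forall\mu\in\mathcal M_t\}\quad(t<T),\qquad R_T=B.$$

The *Directional* model is

$$\begin{aligned}
\max\ \ &\phi\\
\text{s.t. }\ &p^\vee\le p^\wedge,\qquad e_0\in R_0,\\
&(p_t^\sigma,x_t^{\mu\sigma})\in C_t,\qquad e_t^{\mu\sigma}\in R_t,\qquad r_{t-1,\mu}\le\mu\cdot(e_t^{\mu\sigma}-x_t^{\mu\sigma}),
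\end{aligned} \tag{3}$$

where the last line holds for all $t=1,\dots,T$, $\mu\in\mathcal M_{t-1}$, and $\sigma\in\{\vee,\wedge\}$. This is a convex program, and it is an LP when the sets $C_t$ are polyhedra. Let $\Delta$ be the Euclidean diameter of $B$.

**Proposition 2.** Every multistage feasible band is feasible in (3). Moreover:

(i) Suppose $n=2$ and each $C_t$ is described by at most $m$ linear inequalities. Then $O(mT)$ directions per period make (3) equivalent to the Multistage model. On an ideal feeder, the six directions $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ suffice.

(ii) For fixed $n$ and $0<\varepsilon<1$, there are $O((T/\varepsilon)^{n-1})$ directions such that every band feasible in (3) can be followed nonanticipatively with each $e_t$ within distance $\varepsilon\Delta$ of $B$.

(iii) Suppose also that some single schedule keeps every SoC at least $\rho\Delta>0$ inside its limits. Then (ii) yields a multistage feasible band with at least $1-\varepsilon/\rho$ times the optimal value.

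On a fixed network with linear constraints, eliminating the internal variables gives a constant $m$. Part (i) is then a polynomial-time exact method.

### 4.2. Programming a Feeder Through Its Load Profiles

We now fix the hardware for the lower bounds. The ideal feeder $\mathcal N_n$ has a path of two lines from the substation to a hub. It also has $n$ laterals, each a path of two lines from the hub to an ESS. There are $2n+3$ buses. All line limits and ESS power limits are 3. Each ESS has SoC range $[0,4]$ and initial SoC 2.

**Lemma 1.** Let $A=\prod_i[a_i,b_i]\subseteq[-3,3]^n$. Net loads on $\mathcal N_n$ can be chosen so that, up to an additive constant in $p$, the set $C_t$ is either of the following:

(a) $\{(p,x):x\in A,\ p=\sum_i x_i\in J\}$, for any interval $J\subseteq[\sum_i a_i,\sum_i b_i]$ of length at most 6;

(b) $\{(p,x):x\in A,\ p=0\}$.

Through (2), each period acts as an operator on sets. We use three kinds of operators on convex sets $V\subseteq\mathbb R^n$.

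- *Add:* $V\mapsto V+A$. Here $A$ is a bounded box, or its intersection with a hyperplane $\sum_i x_i=c$.
- *Call$(I,b)$:* $V\mapsto\{z\in V:\ z+b\theta\in V\text{ for some probability vector }\theta\text{ supported on }I\}$.
- *Cut:* $V\mapsto V\cap\{z_i\ge c\}$ or $V\mapsto V\cap\{z_i\le c\}$.

An Add is a move of the DSO. In a Call, the TSO may request any amount of energy between 0 and $b$, which the DSO divides among the ESSs in $I$. A Cut is a forced charge or discharge that is reversed in the next period.

**Definition 3.** A *program* is a finite list of these operators. Its *output* is the set obtained by applying them in order to $\mathbb R^n$.

As in (2), the order of application is backward in time.

**Lemma 2.** Given a program with $N$ operators and a rational point $z^0$, one can construct in polynomial time an instance on $\mathcal N_n$ with $T\le2N+1$ and a number $\Phi$ with the following property. A multistage feasible band of total flexibility at least $\Phi$ exists if and only if $z^0$ is in the output.

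### 4.3. Hardness for Three ESSs

Denote the three coordinates by $(u,v,y)$. For a nonnegative convex function $F$ on an interval $Y$, let

$$S(F,Y)=\{(u,v,y):\ 0\le u\le3,\ F(y)\le v\le3,\ y\in Y\}.$$

Thus $F(y)$ is the energy that one ESS must hold when another holds $y$. The third ESS lets us duplicate this requirement, shift one copy, and add the two.

**Lemma 3.** Let $Y=[y_0,y_1]$, and let $F:Y\to[0,1]$ be convex and piecewise linear. Each of the following transformations takes a constant number of operators, which depend only on $Y$ and $b$.

(a) $S(F,Y)\mapsto S(2F,Y)$.

(b) $S(F,Y)\mapsto S\big(F(\cdot)+F(\cdot-b),\,[y_0+b,y_1]\big)$, provided that $F$ is nonincreasing and 1-Lipschitz and $0\le b\le\min\{1,y_1-y_0\}$.

Repeating (b) makes the worst-case energy requirement equal to an average over exponentially many terms.

**Proposition 3.** Let $b_1,\dots,b_m\ge0$ have sum at most 1. A program with $O(m)$ operators outputs $S(F_m,[\sum_jb_j,3])$, where

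$$F_m(y)=2^{-m}\sum_{\xi\in\{0,1\}^m}(1+b\cdot\xi-y)^+. \tag{4}$$

Consequently, the Multistage model on $\mathcal N_3$ is #P-hard under polynomial-time Turing reductions.

### 4.4. An Exponential Lower Bound on a Fixed Feeder

With five spare ESSs, a feeder can reproduce arbitrary linear constraints.

**Definition 4.** A *linear game* has $d$ registers with values in $[-1,1]$ and a finite list of instructions. An instruction lets the DSO overwrite one register, lets the TSO overwrite one register, or tests an inequality $a\cdot z\le\beta$, with $a\in\mathbb Z^d$ and $\beta\in\mathbb Q$. The *winning set* consists of the initial register vectors from which the DSO can ensure that all tests pass. In the *length* of the game, an overwrite counts as 1 and a test as the bit length of $\|a\|_\infty$.

**Proposition 4.** A linear game with $d$ registers, length $N\ge1$, and winning set $W$ can be converted in polynomial time into a program in dimension $d+5$ with $O(dN)$ operators and output $W\times\{0\}$.

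The obstacle is that a lossless transfer moves energy but cannot copy it. The proof uses nonanticipativity to force four ESSs onto a segment with direction $(1,1,-1,-1)$. This segment supplies two copies of one number, from which any integer linear form can be assembled.

A constant number of registers is enough to simulate exponentially long computations.

**Lemma 4.** Fix a deterministic one-tape Turing machine. Given an input of length $k$ and an integer $m\ge1$, one can construct, in time polynomial in $k+m$, a linear game with 17 registers and length $O(k+m)$. Its winning set contains 0 if and only if the machine accepts within $2^m$ steps.

**Corollary 1.** On $\mathcal N_{22}$, deciding whether a given total flexibility is attainable in the Multistage model is EXPTIME-complete. There is a constant $c>0$ such that no algorithm decides it in time $2^{cT}L^{O(1)}$.

### 4.5. Approximation with a Growing Number of ESSs

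The preceding reductions use very small energy differences. When $n$ may grow, inverse-polynomial accuracy is already hard to achieve.

**Proposition 5.** Consider the following task for a feasible instance on an ideal feeder: return a band whose total flexibility is at least the multistage optimum and which can be followed nonanticipatively within distance $\varepsilon\Delta$ of $B$. Unless P = NP, this cannot be done in time polynomial in $L$ and $1/\varepsilon$.

### 4.6. Comparison of the Cases

Table 1 and Theorem 1 collect Propositions 1–3, Proposition 5, and Corollary 1.

**Table 1.** Exact aggregation on ideal feeders.

| Number of ESSs | Two-Stage | Multistage |
|---|---|---|
| 1 | LP of linear size | LP of linear size (Xie and Chen, 2025) |
| 2 | LP of linear size | LP of linear size |
| 3 or more | LP of linear size | #P-hard |
| 22 or more | LP of linear size | EXPTIME-complete |

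**Theorem 1.** The Multistage model has the following properties.

(i) With two ESSs under convex ESS constraints, it is solvable in polynomial time on every ideal feeder and on every fixed network with linear constraints.

(ii) With three ESSs, it is #P-hard on the fixed nine-bus ideal feeder $\mathcal N_3$.

(iii) On the fixed 47-bus ideal feeder $\mathcal N_{22}$, its decision version is EXPTIME-complete. The running time $2^{O(T)}L^{O(1)}$ of Enumeration is optimal up to the constant in the exponent.

(iv) For each fixed number of ESSs, the guarantee of Proposition 2(ii) is achieved by a convex program of size polynomial in $T$ and $1/\varepsilon$. For an unrestricted number, it cannot be achieved in time polynomial in $L$ and $1/\varepsilon$ unless P = NP.

The network enters the lower bounds only through Lemma 1. They therefore also apply to checking a given band on a single bus with one generator and lossless ESSs whose power limits vary by period.

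## 5. Case Studies

Both examples are analytical. The first shows that the diagonal directions in Proposition 2(i) are needed.

**Example 1.** Consider five periods on $\mathcal N_2$, with $|x_i|\le2$ throughout. Components not mentioned are zero.

| Period | Constraints |
|---|---|
| 1 | $x_1=p$ |
| 2 | $x_2$ is free, $p=0$ |
| 3 | $x_1=-x_2$, $p=0$ |
| 4 | $x_1=p$ |
| 5 | $x_2=p$ |

The DSO can offer $[-2,2]$ in periods 1, 4, and 5. It sets $x_2=-p_1$ in period 2 and returns both SoCs to 2 in period 3. Thus the multistage optimum is 12.

Now require rectangular SoC ranges, and let $\delta_t$ be the band width in period $t$. The first side of the rectangle is at least $\delta_1$ after periods 1 and 2. From period 3 onward, the total SoC changes by $p_t$, so the sum of the two sides grows by at least $\delta_t$. This sum is at most 8. Hence Rectangular attains at most 8, whereas (3) with six directions attains 12.

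**Example 2.** Take $b_j=2^{-j}$ in Proposition 3. Then $F_m$ has a breakpoint at each of the $2^m$ points $1+i2^{-m}$, $0\le i<2^m$. End the program with Cuts to $[0,3]^3$. After scaling as in the proof of Lemma 2, its output is a translate of an exact SoC range on $\mathcal N_3$. That range has $2^{\Omega(T)}$ facets, while every exact range on $\mathcal N_2$ has at most six edges.

## 6. Conclusion

This paper locates the boundary of exact tractability for multistage time-decoupled aggregation. The main conclusions are: 1) Two ESSs admit a compact exact model, while three make the problem #P-hard. 2) Exponential dependence on the horizon is unavoidable on a fixed radial feeder. 3) Losses, voltage limits, and meshed networks are not needed for this difficulty, and it disappears on the same feeders when setpoints are known in advance.

These results support using the Directional model for exact solutions with two ESSs and for controlled approximations with a few more. They are worst-case results. The hard profiles are artificial and drive lines to their limits, so they do not conflict with the good performance of the Rectangular model in experiments.

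Two questions remain open. The first is the exact complexity class for 3 to 21 ESSs, as we have not optimized the constant 22. The second is the complexity for many ESSs on an uncongested bus when their power limits are constant in time.

## Appendix A. Proofs

Write $\mathbf 1_i$ for the $i$th unit vector and $X_t(p)=\{x:(p,x)\in C_t\}$. We use two derived operators.

- *Freeing* coordinate $i$ in $[\alpha,\beta]$. If $V\subseteq\{\alpha\le z_i\le\beta\}$, add the segment $[\alpha-\beta,\beta-\alpha]\mathbf 1_i$ and cut back to $[\alpha,\beta]$. This projects out $z_i$ and then lets it range over $[\alpha,\beta]$.
- *Eroding* coordinate $i$ by $H$. Apply Call$(\{i\},2H)$ and add the point $H\mathbf 1_i$. The result is $\{z:z+H\mathbf 1_i\in V,\ z-H\mathbf 1_i\in V\}$.

### Proof of Proposition 1

Necessity is immediate. For sufficiency, form a network with one copy of every bus and ESS per period, together with a ground node. Its arcs represent lines, ESS charging, energy carried to the next period, and net loads. Net loads and final stored energy flow to the ground. Every operating limit is an interval constraint on an arc. The setpoint $p_t$ is the supply at the $t$th substation copy, and initial energies are fixed supplies.

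Let $f^\vee$ and $f^\wedge$ be feasible flows for the two trajectories. Their difference has supply $p_t^\wedge-p_t^\vee\ge0$ at the $t$th substation copy, and the ground is its only sink. By flow decomposition (Ahuja et al., 1993), it is a sum of path flows and cycle flows, each agreeing in sign with the difference on every arc. Let $g_t$ be the sum of the path flows starting at the $t$th substation copy.

For $\theta\in[0,1]^T$, the flow $f^\vee+\sum_t\theta_tg_t$ lies between $f^\vee$ and $f^\wedge$ on every arc. It is therefore feasible, and it meets the setpoints $p_t^\vee+\theta_t(p_t^\wedge-p_t^\vee)$. ∎

### Proof of Proposition 2

For a multistage feasible band, all sets $\mathcal E_t$ are nonempty. Put $r_{t\mu}=\max_{e\in\mathcal E_t}\mu\cdot Ke$, so that $\mathcal E_t\subseteq R_t$. Let $e\in\mathcal E_{t-1}$ attain $r_{t-1,\mu}$. By (2), there is $x\in X_t(p_t^\sigma)$ with $Ke+x\in\mathcal E_t$. Then $x_t^{\mu\sigma}=x$ and $e_t^{\mu\sigma}=Ke+x$ satisfy (3).

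Conversely, take a solution of (3), and fix $t$, $\sigma$, and $e\in R_{t-1}$. The set $D=R_t-X_t(p_t^\sigma)$ is nonempty, compact, and convex. By (3),

$$\mu\cdot Ke\le\max_{d\in D}\mu\cdot d\qquad\forall\mu\in\mathcal M_{t-1}. \tag{5}$$

*Part (i).* Set $\mathcal M_T=\varnothing$. Let $\mathcal M_{t-1}$ consist of the four axis directions, the directions $K\mathcal M_t$, and the negatives of the nonzero $x$-parts of the outer normals describing $C_t$. It has at most $(m+4)T$ elements. Both $R_t$ and $-X_t(p_t^\sigma)$ are polygons defined by inequalities with normals in $\mathcal M_{t-1}$.

The support function of such a polygon is linear on the cone between any two angularly consecutive directions $\mu_1,\mu_2\in\mathcal M_{t-1}$. Indeed, take $\nu$ strictly between them and a point maximizing $\nu$. By LP duality, $\nu$ lies in the cone of two normals active at that point. This cone contains $\mu_1$ and $\mu_2$, so the point maximizes both.

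Support functions add under Minkowski sums, so the support function of $D$ is linear on the same cones. Thus (5) extends to every direction, and $Ke\in D$. Backward induction gives $R_t\subseteq\mathcal E_t$, and hence $e_0\in\mathcal E_0$.

On an ideal feeder, $K=I$. By the cut condition for feasible flows (Ahuja et al., 1993), $X_t(p)$ is defined by upper and lower bounds on $x_1$, $x_2$, and $x_1+x_2$. The six stated directions therefore suffice.

*Part (ii).* Let $\delta=\varepsilon/(2T)$. Use $O(\delta^{-(n-1)})$ rational directions whose normalizations are $\delta$-dense in the unit sphere. Since $X_t(p)\subseteq B-KB$, every $d\in D$ satisfies $\|Ke-d\|\le2\Delta$.

If $Ke\notin D$, let $\nu$ be the unit vector from the nearest point of $D$ toward $Ke$. Choose a normalized direction $\mu$ with $\|\mu-\nu\|\le\delta$. By (5), some $d\in D$ has $\mu\cdot(Ke-d)\le0$. Hence

$$\operatorname{dist}(Ke,D)\le\nu\cdot(Ke-d)\le2\delta\Delta.$$

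Thus, for either endpoint $p$, there are $x\in X_t(p)$ and $e'\in R_t$ with $\|Ke+x-e'\|\le2\delta\Delta$. Convex combinations extend this to every setpoint in the interval.

The DSO keeps a reference state in $R_t$, starting at $e_0$. In each period, it dispatches such an $x$ and moves the reference from $e$ to $e'$. Since $\|K\|\le1$, the actual SoC stays within $2T\delta\Delta=\varepsilon\Delta$ of the reference.

*Part (iii).* Take an optimal band of (3), whose value is at least the multistage optimum. Mix this band and its policy with the given schedule, using weights $\rho/(\rho+\varepsilon)$ and $\varepsilon/(\rho+\varepsilon)$. The margin cancels the possible violation. Each width is multiplied by $\rho/(\rho+\varepsilon)\ge1-\varepsilon/\rho$. ∎

### Proof of Lemma 1

Consider two consecutive lines whose middle bus has fixed net load $w-6$, where $0\le w\le6$. If the downstream flow is $f$, the upstream flow is $f+w-6$. Both lie in $[-3,3]$ exactly when

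$$3-w\le f\le3. \tag{6}$$

For (a), use $w=b_i-a_i$ on lateral $i$ and fixed net load $3-b_i$ at its ESS bus. Then (6) reads $a_i\le x_i\le b_i$, and the lateral draws $x_i$ plus a constant from the hub. Choose the net load at the hub so that the flow into it is $\sum_ix_i+3-\max J$. On the main path, take $w$ equal to the length of $J$. Then (6) reads $\sum_ix_i\in J$.

For (b), use $w=0$ on every path. Let the net load at ESS bus $i$ range over $[3-b_i,3-a_i]$, and choose the hub load so that the flow into the hub is 3. All line flows are fixed, and $x_i$ is free in $[a_i,b_i]$. ∎

### Proof of Lemma 2

Append a translation by $-z^0$, so that the question is whether the output contains 0. Multiplying all energy parameters of a program by a positive number scales its output by that number. We may therefore assume that every Cut has $|c|\le1$, and that the largest possible moves of all Adds and Calls, in the maximum norm, sum to at most 1.

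Put $z_i=e_i-2$, and schedule the operators in reverse order using Lemma 1.

- An Add is one period with fixed $p$ and $x\in-A$.
- Call$(I,b)$ is one period in which $x_i=0$ for $i\notin I$, while each other $x_i$ and $p=\sum_ix_i$ lie between 0 and $b$.
- The Cut $z_i\ge c$ is a forced discharge of $2+c$ followed by an equal charge. The intermediate SoC is $z_i-c$.
- The Cut $z_i\le c$ is a forced charge of $2-c$ followed by an equal discharge. The intermediate SoC is $4+z_i-c$.

Between operators, $\|z\|_\infty\le1$ under every dispatch. The SoC limits thus matter only in the middle of Cuts, where they impose exactly the stated inequalities. By backward induction, the band offering the full physical range of $p$ in every period is multistage feasible exactly when the output contains 0.

Every feasible band is contained in that band. Take $\Phi$ to be its total flexibility. ∎

### Proof of Lemma 3

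Fix $y\in Y$, and write $f=F(y)\in[0,1]$.

*Duplication.* Cut to $v\le2$, so that the slice at $y$ is $[0,3]\times[f,2]$. Apply Call$(\{u,v\},-2)$. Two units can be withdrawn exactly when $u+(v-f)\ge2$.

Next apply Call$(\{u,v\},2)$. A deposit cannot violate a lower bound, so two units can be deposited exactly when $(3-u)+(2-v)\ge2$. The slice is now

$$0\le u\le3,\qquad \max\{f,\ f+2-u\}\le v\le\min\{2,\ 3-u\}.$$

Free $v$ in $[0,3]$. Since $0\le f\le1$, the result is

$$V=\{F(y)\le u\le3-F(y),\ \ 0\le v\le3,\ \ y\in Y\}.$$

*Shift.* Skip this step in case (a), and set $b=0$. In case (b), apply Call$(\{u,y\},-b)$ and cut to $y\ge y_0+b$. A point of $V$ with $y\ge y_0+b$ remains exactly when $(u-s,v,y-b+s)\in V$ for some $s\in[0,b]$. By the Lipschitz bound, this implies

$$u\ge s+F(y-b+s)\ge F(y-b).$$

Conversely, suppose $F(y-b)\le u\le3-F(y)$. The point lies in $V$ because $F$ is nonincreasing. If $u\le2$, then $s=0$ works, since $2\le3-F(y-b)$. If $u>2$, then $s=b$ works, since $u-b>1\ge F(y)$.

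*Addition.* In both cases, the slice is now $[F(y-b),\,3-F(y)]\times[0,3]$. Call$(\{u,v\},-3)$ adds the inequality $u+v\ge F(y-b)+3$. Free $u$ in $[0,3]$. Its largest admissible value was $3-F(y)$, so the resulting condition is $F(y)+F(y-b)\le v\le3$. ∎

### Proof of Proposition 3

We first create a function with a small slope. Let $\eta=2^{-m}$. Cut to $[0,3]^2\times[0,\eta]$, and apply Call$(\{v,y\},-\eta)$. This gives $S(\eta-y,[0,\eta])$.

Apply Lemma 3(a) $m$ times. Every intermediate function takes values in $[0,1]$. The result is

$$S(1-y/\eta,[0,\eta])=\{0\le u\le3,\ \ 0\le v\le3,\ \ \eta(1-v)^+\le y\le\eta\}.$$

Add the segment $[0,3]$ in the $y$ direction, cut to $y\le3$, and exchange the names of $v$ and $y$. We obtain $S(F_0,[0,3])$ with $F_0(y)=2^{-m}(1-y)^+$.

Now apply Lemma 3(b) with shifts $b_1,\dots,b_m$. After $k$ applications, the function is

$$F_k(y)=2^{-m}\sum_{\xi\in\{0,1\}^k}\Big(1+\sum_{j\le k}b_j\xi_j-y\Big)^+,\qquad y\in\Big[\sum_{j\le k}b_j,\ 3\Big].$$

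It is nonincreasing, and both its values and its Lipschitz constant are at most $2^{k-m}\le1$. The lemma therefore applies at every step, which proves (4).

For hardness, take positive integers $w_1,\dots,w_m$ with sum $W$, and set $b_j=w_j/W$. For $s\in\{0,\dots,W\}$, the number

$$G(s)=2^mW\,F_m(1+s/W)=\sum_\xi(w\cdot\xi-s)^+$$

is an integer between 0 and $2^mW$. For $0\le j\le2^mW$, the point $(0,\ j/(2^mW),\ 1+s/W)$ is in the output exactly when $j\ge G(s)$. By Lemma 2 and binary search, polynomially many aggregation instances determine $G(s)$.

Finally, $G(s)-G(s+1)$ is the number of $\xi$ with $w\cdot\xi>s$. Subtracting it from $2^m$ counts the solutions of a knapsack inequality, which is #P-hard (see Dyer and Frieze, 1988). ∎

### Proof of Proposition 4

Use coordinates $z_1,\dots,z_d$, an accumulator $w$, and four auxiliary coordinates $g_1,\dots,g_4$. Start with Cuts to $[-1,1]^d\times\{0\}$, and process the instructions from last to first. We maintain the set $W'\times\{0\}$, where $W'$ is the winning set of the instructions processed so far. This set is convex.

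If the DSO overwrites $z_i$, free that coordinate in $[-1,1]$. If the TSO overwrites it, erode it by 1 and then add $[-1,1]\mathbf 1_i$. Erosion forces $z_i=0$ and requires both replacements $\pm1$ to be winning. By convexity, all intermediate replacements are then winning too.

It remains to implement a test $a\cdot z\le\beta$. Put $H=1+\|a\|_1$. Steps 1 and 2 act only on the factor containing $g$.

*Step 1: erosion along a transfer.* Let $Z\subseteq\{g:\sum_kg_k=0\}$ and $i\ne j$. Add $[-H,H]\mathbf 1_j$, and erode coordinate $i$ by $H$. A point $g$ remains exactly when, for each $\sigma=\pm1$, some $t_\sigma\in[-H,H]$ satisfies

$$g+\sigma H\mathbf 1_i+t_\sigma\mathbf 1_j\in Z.$$

Summing coordinates gives $|\sum_kg_k+\sigma H|\le H$ for both signs. Hence $\sum_kg_k=0$ and $t_\sigma=-\sigma H$. The result is exactly

$$\{g:\ g+\sigma H(\mathbf 1_i-\mathbf 1_j)\in Z\ \text{ for }\sigma=\pm1\}.$$

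*Step 2: a copying segment.* Starting from $\{0\}$, four Adds give

$$Z=\Big\{\sum_{i\in\{1,2\}}\sum_{j\in\{3,4\}}f_{ij}(\mathbf 1_i-\mathbf 1_j):\ |f_{ij}|\le H\Big\}.$$

Apply Step 1 to the pairs $(1,2)$ and $(3,4)$. This gives

$$\mathcal L=\{g:\ g+\sigma H(\mathbf 1_1-\mathbf 1_2)+\sigma'H(\mathbf 1_3-\mathbf 1_4)\in Z\ \ \forall\sigma,\sigma'\in\{\pm1\}\}.$$

We claim that

$$\mathcal L=\{s(1,1,-1,-1):\ |s|\le H\}. \tag{7}$$

On $Z$, each of $|g_1|$, $|g_1+g_3|$, and $|g_1+g_4|$ is at most $2H$. Varying the signs shows that a point of $\mathcal L$ has $|g_1|\le H$ and $g_1+g_3=g_1+g_4=0$. Its coordinates also sum to zero, which proves one inclusion.

For the other inclusion with $\sigma=\sigma'=1$, take $f_{14}=H$, $f_{23}=-H$, and $f_{13}=f_{24}=s$. The remaining signs follow by exchanging indices 1 and 2, or 3 and 4. This proves (7).

*Step 3: arithmetic.* Suppose coordinate $j$ is bounded in absolute value by $H$. To *erase* it, add $[-H,H]\mathbf 1_j$ and cut it to zero. To *merge* it into coordinate $i$, add $[-H,H](\mathbf 1_i-\mathbf 1_j)$ and cut coordinate $j$ to zero. Merging replaces the two coordinates of every point by their sum and zero.

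Let $\zeta$ be one of $z_1,\dots,z_d,w$, with $|\zeta|\le H$ on the current set. Create the factor $\mathcal L$, merge $g_4$ into $\zeta$, and cut that coordinate to zero. This forces the parameter $s$ in (7) to equal the old value of $\zeta$, and leaves $g=(s,s,-s,0)$.

Merge $g_1$ into $\zeta$ to restore it. Then merge either $g_2$ or $g_3$ into $w$, and erase the other. These operators replace the set by its image under $w\mapsto w\pm\zeta$. In particular, taking $\zeta=w$ with the plus sign doubles $w$.

Horner's rule on the binary digits of $|a_1|,\dots,|a_d|$ now produces the set $\{(z,a\cdot z,0):z\in W'\}$. It uses $O(d)$ operators per digit, and $|w|\le\|a\|_1$ after each arithmetic step. Cut to $w\le\beta$ and erase $w$. This implements the test. ∎

### Proof of Lemma 4

*Step 1: a piecewise linear map.* Assign distinct odd digits to the states and tape symbols, in a sufficiently large base. Encode a configuration as $z\in[0,1]^2$. The digits of the first coordinate list the state, the scanned symbol, and the tape to the right. The digits of the second list the tape to the left, reading away from the head. The initial code $z^0$ is rational and has $O(k)$ bits. We let halting configurations stay fixed.

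Codes with a given state, scanned symbol, and left neighbor lie in a closed rectangle $Q_\rho$ determined by these digits. Because only odd digits occur, the finitely many rectangles are pairwise disjoint. For the same reason, the accepting state is recognized by an interval for the first coordinate.

On the codes in $Q_\rho$, one machine step replaces fixed prefixes of the two digit strings. It is therefore given by a rational affine map $A_\rho$. For $i=1,2$, put

$$\psi_{\rho i}(z)=A_{\rho i}(z)+\Lambda\operatorname{dist}_\infty(z,Q_\rho).$$

These functions are convex and piecewise linear. For a large rational $\Lambda$, their minimum over $\rho$ agrees with $A_{\rho i}$ on each $Q_\rho$. Moreover,

$$\min_\rho\psi_{\rho i}=\sum_\rho\psi_{\rho i}-\max_\rho\sum_{\rho'\ne\rho}\psi_{\rho'i}.$$

Thus a machine step is $f(z)=Dh(z)$, where $D=[\,I_2\ \ {-I_2}\,]$ and each of the four components of $h$ is a finite maximum

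$$h_c(z)=\max_j(\alpha_{cj}\cdot z+\beta_{cj}).$$

*Step 2: a fixed polytope that forces the computation.* Choose a rational $\gamma>0$ with $4\gamma\max_{c,j}\|\alpha_{cj}\|_\infty\le1/2$. Consider points

$$s=(z,\lambda,r)\in[0,1]^2\times[-\tfrac12,\tfrac12]^2\times[-1,1].$$

Let $P$ be the set of pairs $(s,s')$ of such points for which there are $q\in\mathbb R^4$ and $\theta_{cj}\ge0$ satisfying

$$\begin{gathered}
q_c\ge\alpha_{cj}\cdot z+\beta_{cj},\qquad z'=Dq,\qquad \sum_j\theta_{cj}=\gamma\big(1+(D^\top\lambda')_c\big),\\
\lambda=\sum_{c,j}\theta_{cj}\alpha_{cj},\qquad r=\gamma\Big(\sum_cq_c+r'\Big)-\sum_{c,j}\theta_{cj}\beta_{cj}.
\end{gathered} \tag{8}$$

All these conditions are linear. Hence $P$ is a rational polytope in $\mathbb R^{10}$ that depends only on the machine. With $\Gamma(s)=r-\lambda\cdot z$, substitution in (8) gives

$$\Gamma(s)-\gamma\Gamma(s')=\sum_{c,j}\theta_{cj}(q_c-\alpha_{cj}\cdot z-\beta_{cj})\ge0. \tag{9}$$

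Call $s^0,\dots,s^N$ a *chain* if all consecutive pairs lie in $P$. Consider chains that start at the code $z^0$ and satisfy

$$r^0=\lambda^0\cdot z^0,\qquad \lambda^N=0,\qquad r^N=0. \tag{10}$$

For such a chain, $\Gamma(s^0)=\Gamma(s^N)=0$. Multiply (9) for step $l$ by $\gamma^l$ and sum over $l=0,\dots,N-1$. The left side is zero, so every term on the right vanishes. For each $c$, we have $\sum_j\theta_{cj}\ge\gamma/2>0$. Some inequality for $q_c$ is therefore tight, and $q=h(z)$. Thus $z^{l+1}=f(z^l)$ throughout.

Conversely, the true computation extends to a chain satisfying (10). Work backward from $\lambda^N=0$ and $r^N=0$. At each step, set $q=h(z)$, put the required mass for each $c$ on one maximizing index $j$, and define $\lambda$ and $r$ by (8). The total mass is $4\gamma$, so $\|\lambda\|_\infty\le1/2$. By (9), $r=\lambda\cdot z$, so $|r|\le1$.

*Step 3: checking a chain of length $2^m$.* Use five registers for each of $s$, $s'$, and a midpoint $\bar s$, one register $\xi$, and one temporary register. The game is as follows.

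1. The DSO chooses $s$ and $s'$. Test that $z=z^0$, $r=\lambda\cdot z^0$, $\lambda'=0$, $r'=0$, and that the first coordinate of $z'$ lies in the accepting interval. These tests are linear because $z^0$ is a constant.
2. Repeat the following round $m$ times. The DSO chooses $\bar s$, and the TSO chooses $\xi$. The DSO then replaces $(s,s')$ by a pair within distance $1+\xi$ of $(s,\bar s)$ and within distance $1-\xi$ of $(\bar s,s')$, in the maximum norm.
3. Test the inequalities of $P$ on $(s,s')$.

The replacement in a round is done one coordinate at a time. The DSO writes the new value in the temporary register, and the distance constraints are tested. It then overwrites the old coordinate, which is tested for equality with the temporary register.

Winning sets are convex, so only $\xi=\pm1$ matter. These values force the new pair to be $(s,\bar s)$ or $(\bar s,s')$, and the other distance constraint is vacuous. By induction, with $j$ rounds left the DSO wins exactly when a chain of $2^j$ steps joins $s$ to $s'$. By Step 2, it wins the whole game exactly when the machine accepts within $2^m$ steps.

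The initial tests have length $O(k)$. Each round and the final tests have constant length. ∎

### Proof of Corollary 1

Enumeration shows membership in EXPTIME. For hardness, take a language decided by a one-tape machine in $2^{m}$ steps, with $m$ polynomial in the input length $k$. Lemma 4, Proposition 4, and Lemma 2 reduce it in polynomial time to the Multistage model on $\mathcal N_{22}$, with $T=O(k+m)$.

By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language is decidable in $2^{O(k)}$ steps but not in $O(2^k)$ steps. For this language, the reduction has $T\le Ck$ for a constant $C$, and $L$ is polynomial in $k$. An aggregation algorithm with running time $2^{T/(2C)}L^{O(1)}$ would decide it in time $2^{k/2}k^{O(1)}$, a contradiction. ∎

### Proof of Proposition 5

Take a graph with $n$ vertices and $m$ edges, and an integer $1\le k\le m$. Deciding whether it has a cut with more than $k$ edges is NP-complete (Garey et al., 1976). Put $a=1/(4m)$ and $z_i=e_i-2$. Using Lemma 1, schedule the following on $\mathcal N_n$.

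1. For each edge $ij$, run a round of two periods. The TSO sets $x_i\in[-a,a]$, and then the DSO sets $x_j\in[-a,a]$.
2. Force a total charge of $ka$, and then a total discharge of $ka$. The DSO divides each among the ESSs in nonnegative shares.
3. Check $z=0$ by Cuts, implemented as in Lemma 2.

The instance has a feasible band of width zero. We compare the graph with the full band, which offers the whole physical range in every period.

Suppose every cut has at most $k$ edges. The DSO answers each TSO move with its negative. After the rounds, $\sum_iz_i=0$ and $\sum_{i\in S}z_i\le ka$ for every vertex set $S$. Thus the positive and negative parts $z^+$ and $z^-$ have the same total, which is at most $ka$. The DSO charges $z^-+g$ and discharges $z^++g$, where $g\ge0$ brings both totals to $ka$. This ends at $z=0$, so the full band is multistage feasible.

Now suppose a cut $S$ has at least $k+1$ edges, and the full band can be followed with SoC violations at most $\eta$. Then every play ends with $\|z\|_\infty\le\eta$.

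After each round, $|\sum_iz_i|\le n\eta$. Otherwise, the TSO moves by $a$ in the direction of this sum in all later rounds, and the DSO cannot reduce it. The two moves of any round therefore sum to at most $2n\eta$ in absolute value.

Let the TSO play $a$ when $i\in S$ and $-a$ otherwise. After the rounds,

$$\sum_{i\in S}z_i\ge(k+1)a-2nm\eta.$$

The forced charge and discharge reduce this sum by at most $ka$, and its final value is at most $n\eta$. Hence $a\le3nm\eta$.

Choose $\varepsilon=a/(13n^2m)$. Since $\Delta=4\sqrt n$, we have $\varepsilon\Delta<a/(3nm)$. An algorithm for the stated task therefore returns the full band exactly when every cut has at most $k$ edges. As $1/\varepsilon$ is polynomial in the size of the graph, a running time polynomial in $L$ and $1/\varepsilon$ would imply P = NP. ∎
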